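# A Short Proof that Regular Languages are Partially Distribution-Free Learnable from Positive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular languages can be PAC-learned from positive samples when these are generated by a probabilistic deterministic automaton with distinguishable states. We give a short proof of this theorem of Clark and Thollard, for their algorithm and with their sample sizes. We first consider an ideal learner that is told which states coincide, and bound its error by counting the subautomata of the target. We then show that the real learner probably makes the same moves. The only results we assume are the Hoeffding and Chernoff bounds for coin tosses.

## 1 Introduction

A learner of a language usually sees only strings that belong to it. For regular languages, (Clark and Thollard, 2004a) showed that such data suffice when they come from a probabilistic deterministic finite automaton (PDFA) whose support is the language. The sample size is allowed to depend on the distinguishability of the states, a parameter due to (Ron et al., 1995). Their algorithm, LearnDFA, returns a subset of the target that carries almost all of the probability.

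Their proof has two parts. One is an induction that maintains goodness conditions on hypotheses, multisets and samples. The other is a uniform estimate for the frequencies of infinitely many strings. It separates frequent strings from rare ones, divides the rare ones into infinitely many bands, and sums a tail bound over the bands.

We replace both parts. For the first, we analyse an ideal run whose hypothesis is contained in the target whatever the data, so that inclusion and termination need no probability. For the second, we observe that the chance of misjudging the frequency of a string is at most a small multiple of *that string's own probability*. These probabilities add up to one, so an ordinary union bound over all strings is enough.

Section 2 compares this approach with the alternatives. Section 3 fixes notation, Section 4 gives the theorem and the algorithm, and Section 5 gives the proof. Section 6 discusses a by-product and the remaining limitations.

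## 2 Appropriateness

Related work on state merging mostly concerns learning the distribution, for example in Kullback-Leibler divergence (Clark and Thollard, 2004b), in variation distance (Palmer and Goldberg, 2007), or from streams (Balle et al., 2014; Baumgartner and Verwer, 2026). Transition probabilities must then be estimated too, which is unnecessary for the present theorem.

The shortest proof we know how to assemble from the literature keeps the original induction and replaces the uniform estimate by a citation. One can use the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), or the standard consequence of McDiarmid's inequality recalled in (Kontorovich and Painsky, 2025). Either choice moves the work into a stronger concentration theorem. The argument below needs neither, and also dispenses with the goodness conditions on hypotheses and samples.

Our devices have precedents. The algorithm and the use of the triangle inequality are from (Clark and Thollard, 2004a). Describing state merging first with an oracle and then with samples is the plan of (Castro and Gavaldà, 2016). Comparing two runs that agree until a bad event is routine in cryptography (Bellare and Rogaway, 2006). The counting step is the Occam argument of (Blumer et al., 1987). Our lemma uses the familiar size-bias identity for a sum of indicators (Arratia et al., 2019). The closest argument we know is in (Kontorovich and Painsky, 2025), where bounds on high moments are summed over a countable alphabet.

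## 3 Preliminaries

A PDFA $A$ over a finite alphabet $\Sigma$ has a finite state set $Q$ and a start state $q_0$. In state $q$ it stops with probability $\gamma(q,\zeta)$, where $\zeta$ is an end symbol, or emits $\sigma\in\Sigma$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)$. Transitions of probability zero are omitted, and from every state the automaton stops eventually with probability one.

Let $P_q$ be the distribution of the string emitted from $q$. We write $P_A=P_{q_0}$, and $L(A)$ for its support. With $\tau$ and $\gamma$ extended to strings, determinism gives
$$P_A(ws)=\gamma(q_0,w)\,P_{\tau(q_0,w)}(s) \tag{1}$$
whenever $\tau(q_0,w)$ is defined.

Put $L_\infty(D,D')=\max_s|D(s)-D'(s)|$. The automaton is *$\mu$-distinguishable* if $L_\infty(P_q,P_{q'})\ge\mu$ for all $q\ne q'$. The empirical distribution of a multiset $S$ is $\hat S$.

A *subautomaton* of $A$ is a deterministic automaton (DFA) with start state $q_0$ that keeps some of the transitions of $A$ and accepts at some of the states with $\gamma(q,\zeta)>0$. Unreachable states are ignored. Its language is a subset of $L(A)$. The *error* of a DFA $H$ is $P_A(L(A)-L(H))$.

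If $Y$ is the average of $m$ independent $\{0,1\}$-valued variables and $x\ge0$, then
$$\Pr[\,|Y-\mathbb EY|\ge x\,]\le 2e^{-2mx^2}, \tag{2}$$
$$\Pr[\,Y\le \tfrac12\mathbb EY\,]\le e^{-m\,\mathbb EY/8}. \tag{3}$$
These are the bound of (Hoeffding, 1963) and the Chernoff bound in the form of (Angluin and Valiant, 1979). Logarithms are natural, and without loss of generality $\mu,\epsilon,\delta\le1$.

## 4 Algorithm

**Theorem 1** (Clark and Thollard, 2004a) *Let $L$ be a regular language, let $A$ be a $\mu$-distinguishable PDFA with $n$ states and $L(A)=L$, and let $\epsilon,\delta>0$. Given independent samples from $P_A$, LearnDFA returns, with probability at least $1-\delta$, a DFA $H$ such that $L(H)\subseteq L$ and $P_A(L-L(H))<\epsilon$. The number of strings drawn is polynomial in $|\Sigma|,n,1/\mu,1/\epsilon,1/\delta$. The running time is polynomial in their number and total length.*

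Write $K=n|\Sigma|$. The parameters are the original ones, rounded up:
$$m_0=\left\lceil\frac{8}{\mu^2}\log\frac{48K(K+2)}{\mu\delta}\right\rceil,\qquad N=\left\lceil\frac{2Km_0}{\epsilon}\right\rceil .$$
Call a multiset *large* if it has at least $m_0$ elements. The hypothesis $H$ begins as a root node with no arcs, holding a multiset of $N$ sample strings. The following round is then repeated.

1. Draw $N$ new strings and follow each from the root. If a string ends at a node, mark that node as accepting. Otherwise it has the form $w\sigma s$, where $w$ leads to a node $u$ with no $\sigma$-arc. Deposit $s$ in the multiset of the *candidate* $(u,\sigma)$.
2. If no candidate has a large multiset, return $H$.
3. Choose a candidate $(u,\sigma)$ with a large multiset $S$. If some node $v$ holds a multiset $S_v$ with $L_\infty(\hat S,\hat S_v)<\mu/2$, add a $\sigma$-arc from $u$ to $v$. Otherwise add a $\sigma$-arc from $u$ to a new node holding $S$. Clear the candidates.

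This settles three details of the original description. The threshold in step 3 is printed there as $\mu/4$, but its proof uses $\mu/2$, as we do. The rule for accepting nodes is not stated there, and we have supplied it. Finally, we stop after $K+1$ rounds in any case, so that the resource bounds hold even on unsuccessful runs.

## 5 Proof

We need one lemma, whose proof takes a few lines and is given in the appendix.

**Lemma 1** *If $S$ consists of $m\ge4/\mu$ independent draws from a distribution $D$ on $\Sigma^*$, then*
$$\Pr[\,L_\infty(\hat S,D)\ge\mu/4\,]\le\frac{44}{\mu}\,e^{-m\mu^2/8}.$$

Draw the samples for the root and for all $K+1$ rounds in advance. The *ideal run* uses the same samples and the same rule for choosing candidates as the real run, but its nodes are states of $A$ and it performs no tests. Its root is $q_0$. In step 3 it directs the arc for $(q,\sigma)$ to $\tau(q,\sigma)$, which becomes a new node if it is not yet present.

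### 5.1 Approximately Correct

Each arc and each accepting mark of the ideal run is witnessed by a string generated by $A$. Its hypothesis is therefore always a subautomaton, and accepts a subset of $L$. Since it can add at most $K$ arcs, it returns at step 2 within $K+1$ rounds.

Of the strings in the last round, the output rejects only those that went to candidates. No candidate is large, so there are at most $Km_0\le\epsilon N/2$ of these.

By (3), a fixed subautomaton of error at least $\epsilon$ rejects this few strings of a given sample with probability at most $e^{-\epsilon N/8}\le e^{-Km_0/4}$. There are at most $2^{K+n}\le4^K$ subautomata and $K+1\le2^K$ rounds. Since $m_0/4\ge\log(144/\delta)$, the ideal output has error at least $\epsilon$ with probability at most
$$\left(8e^{-m_0/4}\right)^K\le\delta/18. \tag{4}$$

### 5.2 Probably Correct

In the ideal run, fix a round and a transition $(q,\sigma)$ of $A$, and condition on everything before that round. If $(q,\sigma)$ is a candidate, sum (1) over the prefixes that leave the hypothesis there. This shows that a sample string deposits $s$ at $(q,\sigma)$ with probability proportional to $P_{\tau(q,\sigma)}(s)$. So, given which of the $N$ strings leave there, their suffixes are independent draws from $P_{\tau(q,\sigma)}$. The multiset of the root likewise consists of independent draws from $P_{q_0}$.

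This accounts for at most $1+K(K+1)\le K(K+2)$ multisets. By Lemma 1, the probability that any of them is large and yet at distance at least $\mu/4$ from its distribution is at most
$$K(K+2)\,\frac{44}{\mu}\,e^{-m_0\mu^2/8}\le 11\delta/12. \tag{5}$$

Outside this event, the triangle inequality puts two large multisets less than $\mu/2$ apart if they come from the same state, and more than $\mu/2$ apart otherwise. The test in step 3 then prescribes the ideal move in every round, so the two runs coincide.

By (4) and (5), LearnDFA returns a subautomaton of error less than $\epsilon$, except with probability at most $\delta/18+11\delta/12<\delta$.

### 5.3 Polynomial complexity

The algorithm draws at most $(K+2)N$ strings, which is $O(n^2|\Sigma|^2\mu^{-2}\epsilon^{-1})$ up to a logarithmic factor. Each round traces $N$ strings and makes at most $K+1$ comparisons of multisets, each of which can be done by sorting. As $K\le N$, the time is polynomial in the number and total length of the strings. This proves Theorem 1. ∎

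## 6 Discussion

The original analysis relies on a fresh sample in every round. The count in Section 5.1 does not require the output to be independent of the sample, and this lets us save a factor of order $n|\Sigma|$. Give the root $m_0$ strings, and read a single sample of $N$ strings one at a time, in the manner of streaming learners (Balle et al., 2014). Resolve each candidate as in step 3 as soon as it becomes large, keeping the other candidates. Return $H$ at the end of the sample.

Theorem 1 holds for this variant, with $N+m_0$ strings in all. In its ideal run the language only grows, so the output rejects only sample strings that went to candidates. There are at most $Km_0$ of these, and (4) follows as before. By (1), each suffix deposited at $(q,\sigma)$ has distribution $P_{\tau(q,\sigma)}$ given the past and its own prefix. We may therefore generate the run by drawing a list of $m_0$ independent suffixes for each transition in advance and using them in order. Every large multiset is one of these lists or belongs to the root, so (5) holds too, and outside that event the runs coincide.

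The limitations of the theorem itself remain. The parameter $n$ counts the states of the generating PDFA, which may be far more numerous than those of the minimal DFA for $L$. The distinguishability may also be exponentially small in $n$.

## Appendix

**Proof of Lemma 1.** Let the draws be $X_1,\dots,X_m$ and put $t=\mu/4$, so that $1/m\le t\le1/4$. Fix a string $s$ with $p=D(s)>0$. Let $Y=\hat S(s)$, and let $B$ be the event $|Y-p|\ge t$.

On $B$ we have $p+Y\ge t$. Also $Y$ is the average of the indicators of $X_i=s$, and $B$ is symmetric in the draws. Hence
$$t\Pr[B]\le\mathbb E[(p+Y)\mathbf 1_B]=p\,\big(\Pr[B]+\Pr[B\mid X_1=s]\big).$$

With or without the condition $X_1=s$, the variable $Y$ is an average of $m$ independent indicators, and its mean is within $1/m$ of $p$. By (2), both probabilities on the right are at most $2e^{-2m(t-1/m)^2}\le2e^{1-2mt^2}$. Thus
$$\Pr[B]\le D(s)\cdot\frac{16e}{\mu}\,e^{-m\mu^2/8}.$$
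Summing over all $s$ in the support of $D$, and using $16e<44$, proves the lemma. ∎
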